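# The logarithmic cost of avoiding factorizations in spectral density estimation for generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral density of an $n\times n$ symmetric definite pencil $(A,B)$ can be estimated without factorizations by running the Lanczos method with a polynomial in place of $B^{-1/2}$. Suppose that the eigenvalues lie in $[-1,1]$ and that $I\preceq B\preceq\kappa I$, with $\kappa\ge2$. For $n\ge C\varepsilon^{-2}$, this method reaches Wasserstein error $\varepsilon$ with $O(\sqrt\kappa\,\varepsilon^{-1}\log(1/\varepsilon))$ products with $A$ and $B$. We prove that every adaptive randomized algorithm needs this many products, logarithm included, when $\varepsilon$ is small and $(\kappa/\varepsilon)^{26}\le n\le\exp(\varepsilon^{-1/2})$. In this range, pencils are harder than single matrices by an unbounded factor even when $\kappa=2$. The logarithm is not explained by polynomial degree, since mixed moments of degree $O(\sqrt\kappa/\varepsilon)$ determine the density to accuracy $\varepsilon$. It comes instead from an analogue of Bode's sensitivity integral, which limits the fraction of the spectrum that can be resolved with few accurate inner solves. Under the same restrictions, the lower bound also applies to Gaussian-smoothed densities and to balanced spectrum slicing.

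## 1. Introduction

Let $A$ and $B$ be real symmetric $n\times n$ matrices, with $B$ positive definite, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $Ax=\lambda Bx$. The *spectral density*, or *density of states* (DOS), of the pencil is the probability measure

$$\phi=\frac1n\sum_{j=1}^n\delta_{\lambda_j}.$$

It is a basic observable in physics [14]. Eigensolvers also use it to cut the spectrum into slices with similar numbers of eigenvalues [13].

For $B=I$, the cost of estimating $\phi$ from matrix-vector products is well understood. When $n$ is large, $O(1/\varepsilon)$ products give error $\varepsilon\|A\|$ in the Wasserstein distance $W_1$ [4, 6]. Musco, Musco, Shah, Urschel and West [15] proved a matching lower bound for large $n$; see also [2].

Xi, Li and Saad [18] treated pencils for which $B$ is too large to factor. They replace $B^{-1}$ and $B^{-1/2}$ by Chebyshev approximations inside the Lanczos and kernel polynomial methods, an approach also used in recent software [10]. The approximations converge quickly when $B$ is well conditioned, as diagonally scaled mass matrices are [17]. However, their degree grows like $\log(1/\varepsilon)$, and this degree multiplies the cost of every outer step.

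There are reasons to suspect that this factor is wasteful. Inner tolerances can be relaxed in many Krylov methods [16], and the eigenvalues below a fixed shift can be counted with no inner solves at all [9]. One might also recycle earlier solves, or abandon nested iterations. *Can any algorithm estimate the DOS of a well-conditioned pencil at the same order of cost as the DOS of a single matrix?*

We show that the answer is no. Let $\mathcal P(n,\kappa)$, $\kappa>1$, be the class of pencils with $I\preceq B\preceq\kappa I$ and $-B\preceq A\preceq B$. Put

$$\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \mathcal N(\varepsilon,\kappa)=\frac1\varepsilon\max\Big\{1,\frac{\log(1/\varepsilon)}{\log\rho}\Big\}.$$

Assume that $\varepsilon$ is below an absolute constant and that

$$(\kappa/\varepsilon)^{26}\le n\le\exp(\varepsilon^{-1/2}).\tag{1.1}$$

Then $\Theta(\mathcal N(\varepsilon,\kappa))$ products are necessary and sufficient to reach $W_1$ error $\varepsilon$ on $\mathcal P(n,\kappa)$ with probability $2/3$ (Theorems 2.2 and 5.5). For $\kappa\ge2$ this is

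$$\Theta\Big(\frac{\sqrt\kappa}{\varepsilon}\log\frac1\varepsilon\Big).$$

The upper bound is attained by a symmetric form of the method of [18] and combines known ingredients. Our contribution is the lower bound. The exponent in (1.1) has not been optimized. The upper limit on $n$ is essential to our proof, and we claim no lower bound outside (1.1).

The closest lower bounds [7, 8, 15] reduce adaptive algorithms to block Krylov methods and then exhibit inputs with matching moments. Proposition 2.3 shows that matching moments cannot give more than $O(\sqrt\kappa/\varepsilon)$ here. We retain the rotation argument of Chewi et al. [7], but keep track of the small space of polynomials that the algorithm actually generates. An inequality modeled on Bode's integral [3] then shows that, unless the algorithm performs order $1/\varepsilon$ accurate solves, most of the spectrum stays unresolved.

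Throughout, an *algorithm* is a measurable randomized procedure in exact real arithmetic that accesses the pencil only through adaptively chosen products $Av$ and $Bv$. Its cost is the largest total number of products that it may use. The lower bound carries over to Hermitian pencils, since a complex product with a real matrix amounts to two real ones. The letters $c,C$ denote positive absolute constants that may change from line to line, and $T_l$ is the Chebyshev polynomial of degree $l$. We write $\phi_\sigma=\phi*g_\sigma$, where $g_\sigma$ is the centered Gaussian density of variance $\sigma^2$.

Section 2 gives the upper bound. Section 3 represents adaptive algorithms by vector polynomials, and Section 4 studies the growth of these polynomials. Section 5 proves the lower bound and applies it to spectrum slicing. Section 6 concludes.

## 2. Symmetrizing the pencil with polynomials in $B$

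The pencil has the same eigenvalues as $B^{-1/2}AB^{-1/2}$, a symmetric matrix of norm at most one.

### 2.1. Approximating $B^{-1/2}$ to relative accuracy

We use the standard integral representation of the inverse square root.

**Lemma 2.1.** *For each $d\ge1$ there is a polynomial $q_d$ of degree less than $d$ such that $|\sqrt b\,q_d(b)-1|\le2\rho^{-d}$ on $[1,\kappa]$.*

*Proof.* For $t\ge0$ let

$$r_t(b)=T_d\Big(\frac{\kappa+1-2b}{\kappa-1}\Big)\Big/\,T_d\Big(\frac{\kappa+1+2t^2}{\kappa-1}\Big).$$

Then $r_t(-t^2)=1$, and $|r_t|\le2\rho^{-d}$ on $[1,\kappa]$. Take

$$q_d(b)=\frac2\pi\int_0^\infty\frac{1-r_t(b)}{b+t^2}\,dt$$

and compare with $b^{-1/2}=\frac2\pi\int_0^\infty(b+t^2)^{-1}dt$. ∎

### 2.2. The cost of the Lanczos method

Recall Jackson's theorem: a 1-Lipschitz function on $[-2,2]$ or $[-1,1]$ is within $C/m$ of a polynomial of degree at most $m$.

**Theorem 2.2.** *Let $0<\varepsilon\le1/2$, $n\ge C\varepsilon^{-2}$ and $d=\lceil\log(24/\varepsilon)/\log\rho\rceil$. For a pencil in $\mathcal P(n,\kappa)$, apply $\lceil C/\varepsilon\rceil$ Lanczos steps to $q_d(B)Aq_d(B)$, starting from a uniformly random unit vector. With probability at least $2/3$, the resulting Gauss quadrature measure is within $\varepsilon$ of $\phi$ in $W_1$. The cost is $O(\mathcal N(\varepsilon,\kappa))$.*

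*Proof.* By Lemma 2.1, $\|q_d(B)B^{1/2}-I\|\le\varepsilon/12$. Hence $q_d(B)Aq_d(B)$ is within $\varepsilon/4$ of $B^{-1/2}AB^{-1/2}$ in norm, and their ordered eigenvalues differ by at most $\varepsilon/4$.

The rest follows [6]. The distribution function of the spectral measure of the starting vector is unbiased and has variance at most $1/n$ at each point. This contributes at most $4/\sqrt n$ to the expected error. After $m$ steps the Gauss rule reproduces the moments of that measure through degree $2m-1$, so Jackson's theorem bounds the quadrature error by $C/m$. Now apply Markov's inequality. Each step uses one product with $A$ and at most $2(d-1)$ with $B$. ∎

### 2.3. Bounds involving the degree alone

The polynomials in $A$ and $B$ formed by this method have degree of order $\mathcal N(\varepsilon,\kappa)$. A smaller degree would suffice.

**Proposition 2.3.** *Let $\kappa\ge2$. Suppose that two pencils in $\mathcal P(n,\kappa)$ give the same trace to every word in $A,B$ of length at most $Cm\sqrt\kappa$. Then their spectral densities are within $C/m$ in $W_1$.*

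*Proof.* Choose $d=O(\sqrt\kappa)$ with $2\rho^{-d}\le1/10$. Set $R=I-Bq_d(B)^2$, so that $\|R\|\le1/4$, and

$$H(z)=(I-zR)^{-1/2}q_d(B)Aq_d(B)(I-zR)^{-1/2}.$$

Then $H(1)=B^{-1/2}AB^{-1/2}$, and $\|H(z)\|\le5/2$ for $|z|\le2$. The three-term recurrence gives $\|T_j(H(z))\|\le6^j$ on this disc.

For $j\le m$, truncating the Taylor series of $T_j(H(z))$ after order $4m$ therefore causes an error of at most $(3/8)^m$ at $z=1$. The truncation is a fixed noncommutative polynomial of degree $O(md)$ in $A,B$. Thus the first $m$ Chebyshev moments of the two densities agree within $2(3/8)^m$, and Jackson's theorem completes the proof. ∎

A proof that the logarithm is needed must therefore count products rather than degrees.

## 3. Adaptive algorithms and vector polynomials

### 3.1. Background: Products with a randomly rotated matrix

Fix an integer $Q\ge2$ and put $p=2Q$. Let $D$ be an $n\times n$ diagonal matrix with $J>Q$ distinct eigenvalues $x_j$, of multiplicities $d_j\ge p$. Let $M=UDU^T$, with $U$ a Haar orthogonal matrix.

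Take independent $N(0,I/n)$ vectors $\xi_1,\dots,\xi_p,\zeta_1,\dots,\zeta_Q$. For a polynomial $f(x)$ with values in $\mathbb R^p$ and components $f^1,\dots,f^p$, define

$$\Gamma f=\sum_{a=1}^pf^a(D)\xi_a,\qquad \langle f,g\rangle_\Gamma=(\Gamma f)^T\Gamma g=\frac1n\sum_{j=1}^Jf(x_j)^TG_j\,g(x_j).\tag{3.1}$$

The $G_j$ are independent $p\times p$ Wishart matrices with $d_j$ degrees of freedom, and

$$\mathbb E\|G_j/d_j-I\|_F^2=p(p+1)/d_j.\tag{3.2}$$

Almost surely, (3.1) is an inner product on polynomials of degree at most $Q$.

Consider a procedure, with randomness independent of $U$, that adaptively submits $v_1,\dots,v_Q$ and receives $Mv_1,\dots,Mv_Q$. Shorter runs are padded with zero vectors. Let $Z$ be a fixed subspace of $\mathbb R^n$ of dimension at most $Q$, possibly zero.

We can answer the queries without sampling $U$, by maintaining a space $\mathcal L$ of polynomials and a linear isometry $\Phi:(\mathcal L,\langle\cdot,\cdot\rangle_\Gamma)\to\mathbb R^n$. Initially $\mathcal L$ is spanned by the constant polynomials $e_{Q+1},\dots,e_{Q+\dim Z}$, and $\Phi$ maps their Gram–Schmidt orthonormalization to a fixed orthonormal basis of $Z$.

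To *adjoin* a pair $(f,v)$ means to orthogonalize $f$ against $\mathcal L$ and $v$ against $\Phi\mathcal L$, normalize both, and extend $\mathcal L$ and $\Phi$ so that the first is mapped to the second. Query $t$ is handled in two steps.

1. If $v_t\notin\Phi\mathcal L$, adjoin $(e_t,v_t)$. Then set $f_t=\Phi^{-1}v_t$.
2. If $xf_t\notin\mathcal L$, adjoin $(xf_t,\zeta_t)$. Return $\Phi(xf_t)$.

Define

$$\mathcal V_t=\operatorname{span}\{f_1,\dots,f_t\},\qquad \mathcal W_t=\mathbb R^p+x\mathcal V_t,$$

where $\mathbb R^p$ stands for the constant polynomials. The following lemma is a form of the rotation argument in [7].

**Lemma 3.1.** *The simulated inputs and outputs have the same law as in a run on $M$. Moreover, $f_t\in\mathcal W_{t-1}$. Up to the choice of $f_{t+1}$, the simulation uses $D$ and the $\xi_a$ only through the restriction of (3.1) to $\mathcal W_t$.*

*Proof.* Reveal $U$ gradually, through the relations $U\Gamma f=\Phi f$ for $f\in\mathcal L$. Given these relations, $U$ is a uniformly random isometry from $(\Gamma\mathcal L)^\perp$ onto $(\Phi\mathcal L)^\perp$.

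Hence $U^T$ sends the normalized new component of $v_t$ to a uniform unit vector in $(\Gamma\mathcal L)^\perp$. The normalized new component of $\Gamma e_t=\xi_t$ has this law, because $\xi_t$ has not been used before. This justifies step 1, and the initialization is justified in the same way.

Next, $Mv_t=U\Gamma(xf_t)$, and $U$ sends the new component of $\Gamma(xf_t)$ to a uniform direction in $(\Phi\mathcal L)^\perp$. This justifies step 2. The other assertions hold because $\mathcal L$ is spanned by constants and by the $xf_t$ adjoined so far. ∎

### 3.2. The cost of solving several systems

We need a bound for several right-hand sides, in the spirit of the bound for one system in [8]. It follows by applying the Bernstein–Walsh inequality to a determinant.

**Proposition 3.2.** *Let $\kappa>1$ and $n\ge Q^{25}$. There is a random symmetric matrix $K$, with $I\preceq K^2\preceq\kappa I$, that has the following property. Fix a subspace $Z$ of dimension at most $Q$ and a procedure making at most $Q$ products with $K$. Let $Y$ be the span of its inputs. With probability at least $1-CQ^4/n$, whenever $0<\tau<1/3$ and a subspace $Z'\subset Z$ satisfies*

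$$\operatorname{dist}(y,KY)\le\tau\|y\|\qquad(y\in Z'),$$

*we have*

$$\dim Z'\le\frac{Q\log\rho}{2\log(1/(3\tau))}.$$

*Proof.* The map $b(z)=\frac{\kappa+1}2+\frac{\kappa-1}4(z+z^{-1})$ sends the unit circle onto $[1,\kappa]$ and sends $-1/\rho$ to $0$. Let $\omega_0$ be the image under $b$ of the Poisson measure of the point $-1/\rho$. If $P$ is a polynomial of degree at most $Q$, subharmonicity of $\log|z^QP(b(z))|$ gives

$$\log|P(0)|\le\int\log|P|\,d\omega_0+Q\log\rho.\tag{3.3}$$

Let $\omega$ be the symmetric probability measure on $\mathbb R$ whose image under $x\mapsto x^2$ is $\omega_0$.

Taking both square roots of the nodes of the $(Q+1)$-point Gauss rule for $\omega_0$ gives a rule for $\omega$. It has $J=2Q+2$ nodes $x_j$ and positive weights $\omega_j$, and is exact through degree $2Q$. Choose multiplicities $d_j\ge\max\{n\omega_j/2,\,n/(4J)\}$ with sum $n$, and let $K=UDU^T$.

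Use the simulation of Section 3.1 with the subspace $Z$. By (3.2), outside an event of probability $CQ^4/n$, all $\|G_j/d_j-I\|$ are at most $1/2$. In that case

$$\int|f|^2d\omega\le4\|f\|_\Gamma^2\quad(\deg f\le Q),\qquad \|u\|_\Gamma^2\le\tfrac32|u|^2\quad(u\in\mathbb R^p).$$

Let $P(x)=[f_1,\dots,f_Q]$. Since $f_t\in\mathcal W_{t-1}$, we have $P(x)=P_0+xP(x)R$, with $P_0$ constant and $R$ strictly upper triangular. Thus $P(x)=P_0(I-xR)^{-1}$.

Put $\ell=\dim Z'$. Since $\Phi^{-1}Z$ consists of constants, $Z'=\Phi(\operatorname{range}U_0)$ for a $p\times\ell$ matrix $U_0$ with orthonormal columns. Also $KY=\Phi(x\mathcal V_Q)$. The hypothesis therefore provides a constant matrix $X$ such that every column of $U_0-xP(x)X$ has squared $L^2(\omega)$ norm at most $6\tau^2$. Set

$$F(x)=I_\ell-xU_0^TP(x)X.$$

The arithmetic-geometric mean inequality and Jensen's inequality give

$$2\int\log|\det F|\,d\omega\le\ell\log\Big(\frac1\ell\int\|F\|_F^2\,d\omega\Big)\le\ell\log(6\tau^2).$$

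On the other hand, $\det(I-xR)=1$, so

$$\det F(x)=\det(I_Q-xR-xXU_0^TP_0).$$

This polynomial has degree at most $Q$ and equals $1$ at $0$. Apply (3.3) to $\det F(x)\det F(-x)$, viewed as a polynomial in $x^2$. It follows that $-Q\log\rho\le\ell\log(6\tau^2)\le2\ell\log(3\tau)$. ∎

## 4. Growth of the polynomials near the spectrum

This section is deterministic. It uses only the relations $f_t\in\mathcal W_{t-1}$.

### 4.1. The backward shift

With $x=(z+z^{-1})/2$, expand a polynomial as

$$f(x)=\hat f_0+2\sum_{l\ge1}\hat f_lT_l(x)=\sum_{l\in\mathbb Z}\hat f_{|l|}z^l.$$

Define

$$\|f\|^2=\sum_{l\ge0}|\hat f_l|^2,\qquad f_+(z)=\sum_{l\ge0}\hat f_lz^l,\qquad Ef=\hat f_0.$$

For matrix polynomials we use the Frobenius norm on the coefficients. If $\mu_0$ is the arcsine probability measure on $[-1,1]$, then $\|f\|^2\le\int|f|^2d\mu_0\le2\|f\|^2$. The *backward shift* $S$ is defined by $\widehat{(Sf)}_l=\hat f_{l+1}$, and it satisfies

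$$\|f\|^2-\|Sf\|^2=|Ef|^2.\tag{4.1}$$

**Lemma 4.1.** *For every $t$, $S\mathcal W_t\subset\mathcal V_t\subset\mathcal W_t$.*

*Proof.* The claim is clear for $t=0$. For $t\ge1$ we have $\mathcal V_t\subset\mathcal W_{t-1}\subset\mathcal W_t$, so $S\mathcal V_t\subset\mathcal V_{t-1}$ by induction. Finally, $S$ annihilates constants and $S(2xf)=f+S^2f$. ∎

Thus the restriction $S_t$ of $S$ to $\mathcal V_t$ is a nilpotent contraction. Fix $0<\tau\le1/2$ and put $\eta=\tau^2/8$. Define

$$\Lambda_t(\vartheta)=\max_{|z-e^{\mathrm i\vartheta}|\le\eta}\|(I-zS_t)^{-1}\|,$$

with $\Lambda_t=1$ if $\mathcal V_t=0$. This number is at least one and is nondecreasing in $t$.

Let $\nu$ be the number of singular values of $S_Q$ that exceed $1-4\eta$. We will see that $\nu$ measures the number of accurate steps taken by the algorithm.

### 4.2. Analysis of the average growth

The next lemma is our analogue of Bode's integral. The resolvent may be very large near some angles, but the mean of its logarithm is limited by $\nu$.

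**Lemma 4.2.** *Let $\vartheta_1,\dots,\vartheta_w\in[\pi/3,2\pi/3]$ be equally spaced, with spacing $\Delta\le\eta$ and $w\Delta\ge1/2$. Then*

$$\frac1w\sum_{i=1}^w\log\Lambda_Q(\vartheta_i)\le C\big(\nu\eta+\log(1/\eta)\big).$$

*Proof.* Clip the singular values of $S_Q$ at $1-4\eta$. This gives $S_Q=S'+S''$, with $\|S'\|\le1-4\eta$ and $\|S''\|_F^2\le16\nu\eta^2$. For $|z|\le R:=1+2\eta$ we have $\|zS'\|\le1-2\eta$ and

$$I-zS_Q=(I-X(z))(I-zS'),\qquad X(z)=zS''(I-zS')^{-1}.$$

Consider means over the circle $|z|=R$. By Parseval's identity, the mean of $\|X\|_F^2$ is at most $C\nu\eta$. The mean of $\operatorname{tr}X$ is zero. Nilpotency gives $\det(I-X)=1/\det(I-zS')$, which is analytic and zero-free in the disc and equals one at the origin. Hence the mean of $\log|\det(I-X)|$ is also zero.

Apply $\log\sigma\le(\sigma^2-1)/2$ to all singular values of $I-X$ except the smallest. This yields Carleman's inequality

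$$\log\|(I-X)^{-1}\|\le\tfrac12\big(1+\|X\|_F^2-2\operatorname{Re}\operatorname{tr}X\big)-\log|\det(I-X)|.$$

Consequently the mean of $u(z)=\log\|(I-zS_Q)^{-1}\|$ is at most $C(\nu\eta+\log(1/\eta))$.

The function $u$ is nonnegative and subharmonic. Bounding it by its Poisson integral gives

$$\log\Lambda_Q(\vartheta_i)\le C\int_{-\pi}^{\pi}\frac{\eta\,u(Re^{\mathrm i\theta})}{\eta^2+|e^{\mathrm i\theta}-e^{\mathrm i\vartheta_i}|^2}\,d\theta.$$

The sum of the kernels over $i$ is at most $C/\Delta\le2Cw$, which proves the claim. ∎

### 4.3. Bounds for products of polynomials

An algorithm observes inner products, so we must control the space

$$\mathcal F_t=\operatorname{span}\{fg^T+gf^T:\ f,g\in\mathcal W_t\}.$$

The bound has to be in terms of the norm of the sum, even if its terms nearly cancel. We use the wandering subspace decomposition of the Hardy space [11].

**Lemma 4.3.** *Let $F\in\mathcal F_t$ and $\Lambda=\Lambda_t(\vartheta)$. If $|z|=1$ or $|z-e^{\mathrm i\vartheta}|\le\eta/2$, then*

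$$\big\|F\big((z+z^{-1})/2\big)\big\|_F\le C\sqrt Q\,\Lambda^2\|F\|.$$

*Proof.* For $|z|=1$, use Cauchy–Schwarz and $\deg F\le2Q$.

Let $\mathcal K\subset H^2(\mathbb C^p)$ be the complex span of $\{f_+:f\in\mathcal W_t\}$. It contains the constants and is invariant under the backward shift. Let $\Omega$ be the disc $|z-e^{\mathrm i\vartheta}|\le\eta$. By Lemma 4.1,

$$f_+(z)=Ef+zE(I-zS_t)^{-1}Sf\qquad(f\in\mathcal W_t).$$

Therefore $|u(z)|\le3\Lambda\|u\|$ for $u\in\mathcal K$ and $z\in\Omega$.

The space $\mathcal K^\perp$ is invariant under multiplication by $z$. Its wandering subspace is

$$\mathcal K^\perp\ominus z\mathcal K^\perp=(\mathbb C^p+z\mathcal K)\ominus\mathcal K,$$

which has dimension $p$. Let $\beta_1,\dots,\beta_p$ be an orthonormal basis of it. Then $|\beta_a(z)|\le7\Lambda$ on $\Omega$, and the functions $z^j\beta_a$, $j\ge0$, form an orthonormal basis of $\mathcal K^\perp$. Expanding the columns of $F_+$ gives

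$$F_+=F^0+\sum_{a=1}^p\beta_ay_a^T,\qquad \|F^0\|^2+\sum_a\|y_a\|^2=\|F\|^2,\tag{4.2}$$

where the columns of $F^0$ lie in $\mathcal K$ and $y_a\in H^2(\mathbb C^p)$.

We claim that $y_a\in\mathcal K$. The identity

$$(fg^T)_+=f_+g_+^T+\sum_{l\ge1}\big[(S^lf)_+\hat g_l^T+\hat f_l(S^lg)_+^T\big]$$

shows that $F_+$ is a linear combination of terms $uv^T$ with $u,v\in\mathcal K$. For one such term, $\langle z^lu,z^j\beta_a\rangle=0$ whenever $l\le j$. Its contribution to $y_a$ is therefore $\sum_{l\ge1}\langle z^lu,\beta_a\rangle S^lv$, which lies in $\mathcal K$. This proves the claim.

Now (4.2) gives $\|F_+(z)\|_F\le C\sqrt p\,\Lambda^2\|F\|$ on $\Omega$. To finish, note that $F=F_+(z)+F_+(1/z)-\hat F_0$, that the coefficients are real, and that $1/\bar z\in\Omega$ when $|z-e^{\mathrm i\vartheta}|\le\eta/2$. ∎

## 5. The lower bound for generalized eigenvalue problems

Let $m$ be a large multiple of $4$, and assume

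$$(\kappa m)^{26}\le n\le\exp(m^{3/5}).\tag{5.1}$$

We study an algorithm of cost at most

$$N=\lfloor c_0\,\mathcal N(1/m,\kappa)\rfloor,$$

where $c_0$ is a small absolute constant, fixed in Proposition 5.4. Put $Q=2N$. Since $1/\log\rho\le\sqrt\kappa/2$, we have $c_0m\le Q\le n^{1/25}$ for large $m$. The notation $o(1)$ refers to $m\to\infty$, uniformly in all other parameters and in the algorithm.

### 5.1. A family of pencils

Set $\tau=m^{-1/6}$ and $\eta=\tau^2/8$. Choose an odd integer $r\in[22/\eta,24/\eta]$, and let $k$ be the largest even integer with $kr\le m$. Then $k\ge m\eta/25$, and $k$ is of order $m^{2/3}$. Define

$$\Delta=\frac1{r\sqrt k},\qquad w=\lfloor1/\Delta\rfloor,\qquad \vartheta_i=\frac\pi3+i\Delta\quad(1\le i\le w),$$

and

$$\psi(\theta)=\Big(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\Big)^k.$$

This is an even nonnegative trigonometric polynomial of degree $k(r-1)/2<m/2$.

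The quotient inside the power is at least $1-r^2\theta^2/24$ for $|\theta|\le\Delta$. Its modulus is at most $e^{-cr^2\theta^2}$ for $|\theta|\le2\pi/r$, and at most $1/2$ for $2\pi/r\le|\theta|\le\pi$. Hence

$$\psi\ge0.9\ \text{ on }[-\Delta,\Delta],\qquad \sum_i\psi(\theta-\vartheta_i)\le C,\qquad \psi(\theta)\le\Big(\frac2{r|e^{\mathrm i\theta}-1|}\Big)^k.\tag{5.2}$$

For $s\in\{-1,1\}^w$ define polynomials

$$h_i(\cos\theta)=\alpha\cos(m\theta)\big[\psi(\theta-\vartheta_i)+\psi(\theta+\vartheta_i)\big],\qquad h_s=\sum_is_ih_i.$$

Here $\alpha>0$ is an absolute constant such that $\alpha$ times the sum of the brackets over $i$ is at most $1/2$. Thus $|h_s|\le1/2$ on $[-1,1]$. Replacing $\cos(m\theta)$ by $z^m$ shows that

$$h_s=\sum_{m/2<l<3m/2}\gamma_lT_l,\qquad \sum_l\gamma_lz^l=z^{m/2}\chi(z),\tag{5.3}$$

where $\chi$ is a real polynomial with $|\chi|\le1/2$ on the unit circle. Let $\varphi_s$ be the density of the probability measure $(1+h_s)\mu_0$.

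We discretize this measure at the $J=Q^2$ nodes $x_j=\cos((j-\frac12)\pi/J)$. The equal-weight rule on these nodes is exact for $\mu_0$ through degree $2J-1\ge4Q+2m$. Choose multiplicities with sum $n$ such that

$$\Big|d_j-\frac nJ\big(1+h_s(x_j)\big)\Big|\le1.\tag{5.4}$$

In particular, $n/(3J)\le d_j\le2n/J$.

Let $H$ be a Haar rotation of the corresponding diagonal matrix. Independently, take $K$ from Proposition 3.2, and set

$$A=KHK,\qquad B=K^2.$$

This pencil belongs to $\mathcal P(n,\kappa)$ and has the same eigenvalues as $H$. We write $\Pr_s$ for probabilities over $H$, $K$ and the algorithm.

A run of the algorithm uses at most $Q$ products with $K$ and at most $N$ with $H$. The key property is that *every input to $H$ is an output of $K$*. From now on, products with $H$ are answered by the simulation of Section 3.1 with zero initial subspace. The symbols $\Phi,\xi_a,\zeta_t,\mathcal V_t,\Lambda_t,\nu$ refer to this simulation.

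### 5.2. Counting the accurate steps

Each product with $H$ creates a fresh random direction. Feeding that direction back into $H$ requires solving a system with $K$. The next lemma makes this precise.

**Lemma 5.1.** *For every $s$, $\Pr_s(\nu\le14c_0m)=1-o(1)$.*

*Proof.* If $\log\rho\ge\log m$, then $\nu\le\dim\mathcal V_Q\le N\le c_0m$. We may therefore assume that $Q\log\rho\le2c_0m\log m$, and also that $\nu\ge1$.

*A large subspace of polynomials with small mean.* Define $\mathcal E:\mathcal V_Q\to\mathbb R^p$ by $\mathcal Ef=\int fh_s\,d\mu_0$. By (5.3),

$$\mathcal E=ES_Q^{m/2}\chi(S_Q).$$

Von Neumann's inequality gives $\|\chi(S_Q)\|\le1/2$.

The numbers $a_l=\|ES_Q^l\|_F^2$ are nonincreasing, because $S_Q$ is a contraction. By (4.1), $\sum_{l\ge j}a_l=\|S_Q^j\|_F^2$. Hölder's inequality for Schatten norms gives

$$\frac m4\,a_{m/2}\le\|S_Q^{m/4}\|_F^2\le\nu+Q(1-4\eta)^{m/2}\le\nu+1,$$

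where the last step uses (5.1). Thus $\|\mathcal E\|_F^2\le(\nu+1)/m$. At most $(\nu+1)/(m\tau^2)\le\nu/2$ singular values of $\mathcal E$ can then exceed $\tau$.

By (4.1), $|Ef|\le\tau\|f\|$ on the span of the leading $\nu$ right singular vectors of $S_Q$. There is consequently a subspace $\mathcal U\subset\mathcal V_Q$ such that

$$\dim\mathcal U\ge\nu/2,\qquad |Ef|+|\mathcal Ef|\le2\tau\|f\|\quad(f\in\mathcal U).\tag{5.5}$$

*These polynomials represent fresh vectors.* Let $e_t'$ be the unit polynomial adjoined in step 1 of query $t$, and let $\zeta_t'$ be the unit vector adjoined in step 2, whenever these steps take place. The vectors $\Phi e_t'$ and $\zeta_t'$ form an orthonormal basis of $\Phi\mathcal L$.

Both $\Gamma e_t'$ and $\zeta_t'$ are obtained by projecting an unused Gaussian vector off a subspace of dimension at most $2Q$ and normalizing. Hence

$$\mathbb E\Big[\sum_t\|\Gamma e_t'-\xi_t\|^2+\sum_t\|\zeta_t'-\zeta_t\|^2\Big]\le CQ^2/n.$$

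With probability $1-o(1)$, this sum is at most $\tau^2$ and, by (3.2), all $\|G_j/d_j-I\|$ are at most $\tau$. We work on this event. There $\|\Phi f\|=\|\Gamma f\|$ is comparable to $\|f\|$ for $f\in\mathcal V_Q$. Moreover, (5.4) gives

$$\big(\xi_a^T\Gamma f\big)_{a\le p}=\frac1n\sum_jG_jf(x_j)=Ef+\mathcal Ef+O(\tau\|f\|).$$

For $f\in\mathcal U$, the component of $\Phi f$ along the vectors $\Phi e_t'$ therefore has norm at most $C\tau\|f\|$. The remaining component is within $\tau\|\Phi f\|$ of $Z=\operatorname{span}\{\zeta_1,\dots,\zeta_Q\}$. It follows that

$$\operatorname{dist}(\Phi f,Z)\le C\tau\|\Phi f\|\qquad(f\in\mathcal U).$$

*Counting the solves.* Let $Y$ be the span of all inputs to $K$. Every input to $H$ is an output of $K$, so $\Phi\mathcal U\subset KY$. The orthogonal projection $Z'$ of $\Phi\mathcal U$ onto $Z$ thus has dimension at least $\nu/2$, and $\operatorname{dist}(y,KY)\le C\tau\|y\|$ on $Z'$.

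Condition on the $\xi_a$, the $\zeta_t$ and the randomness of the algorithm. Then $Z$ is fixed, $K$ keeps its law, and the entire run is a procedure making at most $Q$ products with $K$. Proposition 3.2 shows that, outside a further event of probability $o(1)$,

$$\nu\le\frac{Q\log\rho}{\log(1/(C\tau))}\le\frac{7Q\log\rho}{\log m}\le14c_0m.\qquad∎$$

### 5.3. Unresolved parts of the spectrum

We next show that the sign $s_i$ stays hidden unless the resolvent becomes large near $\vartheta_i$. The first step is a local substitute for moment matching.

**Lemma 5.2.** *If $\Lambda_t(\vartheta_i)\le e^{k/8}$, then for every $F\in\mathcal F_t$,*

$$\Big|\int\operatorname{tr}(F^j)\,h_i\,d\mu_0\Big|\le CQk\,e^{-k/2}\|F\|^j,\qquad j=1,2.$$

*Proof.* View $y=\operatorname{tr}(F^j)$ as a Laurent polynomial in $z$, and put $z_i=e^{\mathrm i\vartheta_i}$. By Lemma 4.3,

$$|y|\le M_0:=CQe^{k/2}\|F\|^j$$

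on the unit circle and on the disc $|z-z_i|\le\eta/2$. Since $y(z)=y(1/z)$, the integral in the statement equals

$$\frac\alpha\pi\int_{-\pi}^\pi y(e^{\mathrm i\theta})\,\psi(\theta-\vartheta_i)\cos(m\theta)\,d\theta.$$

Let $P$ be the Taylor polynomial of $y$ at $z_i$ of degree less than $k$. All frequencies of $P(e^{\mathrm i\theta})\psi(\theta-\vartheta_i)$ are smaller than $m$ in modulus. We may therefore replace $y$ by $y-P$ in the integral.

By Cauchy's estimate, the $l$th Taylor coefficient is at most $M_0(2/\eta)^l$. For $|z-z_i|\le\eta/4$ we sum the tail of the series, and elsewhere on the unit circle we bound $y$ and $P$ separately. In both cases

$$|y(z)-P(z)|\le(k+1)M_0\,(4|z-z_i|/\eta)^k.$$

By (5.2), the integrand is now at most $(k+1)M_0(8/(r\eta))^k\le(k+1)M_0e^{-k}$ in modulus. ∎

**Lemma 5.3.** *Let $s'$ be obtained from $s$ by changing the sign $s_i$. For every event $\mathcal A$ determined by the output of the algorithm,*

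$$\Pr\nolimits_s(\mathcal A)\le\Pr\nolimits_{s'}(\mathcal A)+\Pr\nolimits_s\big(\Lambda_Q(\vartheta_i)>e^{k/8}\big)+o(1).$$

*Proof.* Fix $K$, the $\zeta_t$ and the randomness of the algorithm. Their laws do not depend on $s$. By Lemma 3.1, the run can be carried out by successively reading the linear functionals

$$L_F=\sum_j\operatorname{tr}\big(F(x_j)G_j\big),\qquad F\in\mathcal F_t,\quad t=0,\dots,Q.$$

Stop the run before reading $\mathcal F_t$ if $\Lambda_t(\vartheta_i)>e^{k/8}$. This rule depends only on values already read and is the same for $s$ and $s'$. It suffices to show that the two stopped runs are within $o(1)$ in total variation.

*Replacing the Wishart matrices.* Write $G_j=d_jI+\sqrt{d_j}\,X_j$. We replace $X_j$ by a Gaussian symmetric matrix with density proportional to $e^{-\operatorname{tr}X^2/4}$. Sharp forms of this approximation are given in [5, 12], but a crude one is enough.

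With $d=d_j\ge p^{10}$, the log-density of $X_j$ is, up to a constant,

$$\frac{d-p-1}2\log\det\Big(I+\frac X{\sqrt d}\Big)-\frac{\sqrt d}2\operatorname{tr}X.$$

On $\|X\|_F\le d^{1/10}$ this equals $-\operatorname{tr}X^2/4+O(d^{-1/5})$. Under both laws $\mathbb E\|X\|_F^2=p(p+1)$, so the complement of this set has probability at most $p(p+1)d^{-1/5}$. The replacement of all $J$ matrices therefore costs

$$CJp^2(J/n)^{1/5}=o(1)$$

in total variation. In the Gaussian model we also stop if the observed inner product fails to be positive definite.

*Comparing means and variances.* The functional $L_F$ now has mean and variance

$$a_s(F)=\sum_jd_j\operatorname{tr}F(x_j),\qquad b_s(F)=2\sum_jd_j\operatorname{tr}\big(F(x_j)^2\big)\ge cn\|F\|^2.$$

Changing $s_i$ changes $d_j$ by $\pm2(n/J)h_i(x_j)+O(1)$. Use exactness of the quadrature rule and Lemma 5.2, and bound the rounding terms by $|\operatorname{tr}(F^j)|\le CQ\|F\|^j$ on $[-1,1]$ for $j=1,2$. On the span of all functionals read in any stopped run, we obtain

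$$|a_s-a_{s'}|\le\delta\sqrt{b_s},\qquad |b_s-b_{s'}|\le\delta\,b_s,\tag{5.6}$$

where

$$\delta=C\big(\sqrt n\,Qk\,e^{-k/2}+Q^3/\sqrt n\big).$$

Since $k\ge cm^{2/3}$ and $Q^{25}\le n\le\exp(m^{3/5})$, we have $Q^2\delta=o(1)$.

*Accounting for adaptivity.* At most $9Q^2$ linearly independent functionals are read. Center and orthonormalize them in order, with respect to the law for $s$. Under that law the observations $y_1,y_2,\dots$ are independent standard normal variables.

Under the law for $s'$, the conditional distribution of $y_l$ given its predecessors is the same as if the first $l$ functionals had been fixed in advance. By (5.6), those functionals have a mean vector of norm at most $\delta$ and a covariance matrix within $\delta$ of $I$. The conditional variance of $y_l$ is therefore in $[1-\delta,1+\delta]$. Its conditional mean is at most $C\delta(1+|(y_1,\dots,y_{l-1})|)$ in modulus.

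By the chain rule, the relative entropy of the law for $s$ with respect to the law for $s'$ is at most

$$C\delta^2\sum_{l\le9Q^2}l\le C\delta^2Q^4=o(1).$$

Pinsker's inequality completes the proof. ∎

### 5.4. The lower bound for the DOS

We combine these lemmas by Assouad's method [1].

**Proposition 5.4.** *There are absolute constants $c_0,c_1>0$ such that the following holds for all large $m$ under (5.1). No algorithm of cost at most $N$ outputs a function $\tilde\varphi$ satisfying, for every $s$,*

$$\Pr\nolimits_s\Big(\int_{-1/2}^{1/2}|\tilde\varphi-\varphi_s|\,dx\le c_1\Big)\ge\frac23.$$

*Proof.* On the event of Lemma 5.1, Lemma 4.2 gives

$$\frac1w\sum_i\log\Lambda_Q(\vartheta_i)\le C(c_0m\eta+\log m).$$

Since $k/8\ge m\eta/200$, the fraction of indices with $\Lambda_Q(\vartheta_i)>e^{k/8}$ is at most $Cc_0+o(1)$. Fix $c_0$ so that $Cc_0\le1/10$. Then, for every $s$,

$$\frac1w\sum_i\Pr\nolimits_s\big(\Lambda_Q(\vartheta_i)>e^{k/8}\big)\le\frac1{10}+o(1).\tag{5.7}$$

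The intervals $I_i=\{\cos\theta:|\theta-\vartheta_i|<\Delta/2\}$ are disjoint and lie in $[-1/2,1/2]$. If $s$ and $s'$ differ only in position $i$, then (5.2) and $m\Delta\to\infty$ give

$$\int_{I_i}|\varphi_s-\varphi_{s'}|\,dx=\frac2\pi\int_{|\theta-\vartheta_i|<\Delta/2}|h_i(\cos\theta)|\,d\theta\ge\frac{\alpha\Delta}4.$$

Let $\mathcal A_{s,i}$ be the event $\int_{I_i}|\tilde\varphi-\varphi_s|<\alpha\Delta/8$. The events $\mathcal A_{s,i}$ and $\mathcal A_{s',i}$ are disjoint, so Lemma 5.3 yields

$$\Pr\nolimits_s(\mathcal A_{s,i})+\Pr\nolimits_{s'}(\mathcal A_{s',i})\le1+\Pr\nolimits_s\big(\Lambda_Q(\vartheta_i)>e^{k/8}\big)+o(1).$$

By (5.7), the average of $\Pr_s(\mathcal A_{s,i})$ over $s$ and $i$ is at most $0.55+o(1)$.

Take $c_1=\alpha/2000$. If the total error is at most $c_1$, then $\mathcal A_{s,i}$ fails for at most $0.004/\Delta\le0.008w$ indices. Success with probability $2/3$ would therefore make the same average at least $0.66$, a contradiction. ∎

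We can now state the main result. Part (b) concerns a continuous version of the error measure used in the experiments of [18].

**Theorem 5.5.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\kappa>1$, $0<\varepsilon\le\varepsilon_0$ and $(\kappa/\varepsilon)^{26}\le n\le\exp(\varepsilon^{-1/2})$. Suppose that an algorithm performs one of the following tasks, with probability at least $2/3$, for every pencil in $\mathcal P(n,\kappa)$:*

*(a) it outputs a probability measure $\tilde\phi$ with $W_1(\tilde\phi,\phi)\le\varepsilon$;*

*(b) it outputs a function $\tilde\varphi$ with $\|\tilde\varphi-\phi_\varepsilon\|_{L^1}\le c$.*

*Then its cost is at least $c\,\mathcal N(\varepsilon,\kappa)$.*

*Proof.* We use the elementary inequality

$$\|(\mu-\mu')*g_\sigma\|_{L^1}\le W_1(\mu,\mu')\,\|g_\sigma'\|_{L^1}\le W_1(\mu,\mu')/\sigma.\tag{5.8}$$

Consider the pencils of Section 5.1, and let $\sigma$ be of order $1/m$. Moving the mass of $(1+h_s)\mu_0$ to the nearest node in the variable $\theta$ costs at most $C/J$ in $W_1$. By Bernstein's inequality and (5.4), the resulting weights differ from $d_j/n$ by at most $C(m/J+J/n)$ in total. Since $J\ge c_0^2m^2$, it follows that $\|\phi_\sigma-\varphi_s*g_\sigma\|_{L^1}=o(1)$.

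Bernstein's inequality also shows that $\varphi_s$ is $Cm$-Lipschitz on $[-3/4,3/4]$. Hence

$$\int_{-1/2}^{1/2}|\phi_\sigma-\varphi_s|\,dx\le Cm\sigma+o(1).$$

Fix $\beta\in(0,1)$ with $C\beta\le c_1/3$. Given $\sigma$, let $m$ be the largest multiple of $4$ not exceeding $\beta/\sigma$. If $\sigma$ is a fixed multiple of $\varepsilon$ with $\sigma\ge\varepsilon$, and $\varepsilon$ is small, then (1.1) implies (5.1). Also $\mathcal N(1/m,\kappa)\ge c\,\mathcal N(\varepsilon,\kappa)$. Proposition 5.4 now gives the following statement:

$$\text{approximating }\phi_\sigma\text{ within }c_1/3\text{ in }L^1\text{ on this family costs at least }c\,\mathcal N(\varepsilon,\kappa).\tag{5.9}$$

For (b), take $\sigma=\varepsilon$. For (a), take $\sigma=3\varepsilon/c_1$, output $\tilde\phi*g_\sigma$, and use (5.8). ∎

By Theorem 2.2 and (5.8), both bounds are attained up to constants. Within (1.1), the ratio between the costs for pencils and for single matrices is thus of order $\max\{1,\log(1/\varepsilon)/\log\rho\}$. It stays bounded as $\varepsilon\to0$ only if $\kappa-1$ is bounded by a positive power of $\varepsilon$.

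### 5.5. Application: Balanced spectrum slicing

A slicing procedure need not output a density, so its task might appear easier. Call a partition of $[-1,1]$ into $n_s$ intervals *$c$-balanced* if each interval contains between $(1-c)n/n_s$ and $(1+c)n/n_s$ eigenvalues.

**Corollary 5.6.** *There is an absolute constant $c>0$ such that the following holds for all large $n_s$, all $\kappa>1$, and $(\kappa n_s)^{26}\le n\le\exp(\sqrt{n_s})$. Suppose that an algorithm finds a $c$-balanced partition, with probability at least $2/3$, for every pencil in $\mathcal P(n,\kappa)$ that has one. Then its cost is at least $c\,\mathcal N(1/n_s,\kappa)$. For $\kappa\ge2$, this is of order $\sqrt\kappa\,n_s\log n_s$.*

*Proof.* Put $\varepsilon=1/n_s$ and $\sigma=24/(c_1n_s)$, and consider the family in (5.9). Each atom of its DOS has mass at most $2/J=o(1/n_s)$, so a $c$-balanced partition exists.

Given such a partition, let $\tilde\phi$ place mass $1/n_s$ at the right endpoint of each interval. Moving the mass of $\phi$ to these endpoints costs at most $4/n_s$ in $W_1$. The resulting weights differ from $1/n_s$ by at most $c$ in total. By (5.8),

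$$\|\tilde\phi*g_\sigma-\phi_\sigma\|_{L^1}\le c+\frac4{n_s\sigma}\le\frac{c_1}3$$

when $c\le c_1/6$. Now apply (5.9). ∎

## 6. Conclusion

Factorizations can be avoided when computing the DOS of a pencil, and we have determined the price in matrix-vector products. For small $\varepsilon$ and dimensions in the range (1.1), the Lanczos method with a fixed polynomial approximation of $B^{-1/2}$ is optimal up to a constant factor. In the worst case, relaxed inner tolerances, recycling, blocking and other adaptive strategies cannot remove its logarithmic overhead.

The result concerns black-box access to $A$ and $B$, and it counts the two kinds of products together. It does not restrict methods that exploit sparsity or an additional preconditioner. It would be useful to obtain separate bounds for the two kinds of products, and to lower the dimension required by the proof to the order $\varepsilon^{-2}$ at which the upper bound applies.
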